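# Factors bounded by marginals and stability of binary MTP2 edge models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let G be a finite graph without isolated vertices. We show that every binary MTP2 distribution with finite nonnegative unary and edge factors on G is exactly a product of edge factors lying between its own edge marginals and 1. If two such distributions have edge marginals at total variation distances δₑ, then both their entropy difference and their squared total variation distance are at most ∑ₑ δₑ log(11/δₑ). Zero cells are allowed, and no bound on degrees, couplings or fields is assumed. In the total variation bound, neither the square nor the logarithm can be removed, and a single repulsive edge can make the bound fail. Both results come from replacing cells in a graph cover and applying Ruozzi's partition function inequality.

## 1 Statement and relation to earlier work

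Let $G=(V,E)$ be a nonempty finite simple graph without isolated vertices, and let $\Omega=\{0,1\}^V$. A nonnegative function $f$ is MTP2 if $f(x\wedge y)f(x\vee y)\ge f(x)f(y)$ for all $x,y$. As in [1], $F_2(G)$ denotes the MTP2 laws on $\Omega$ that are products of finite nonnegative unary and edge factors. Its subfamily $A(G)$ consists of the laws proportional to
$$\exp\Big(\sum_i h_ix_i+\sum_{ij\in E}J_{ij}x_ix_j\Big),\qquad h_i\in\mathbb R,\quad J_{ij}\ge0.$$
The main theorem of [1] is $F_2(G)=\overline{A(G)}$, which settles a conjecture of Lauritzen [2].

We ask how much the edge marginals $p_e$ of a law in this compact family control, uniformly in $G$. On a tree the answer is elementary. Conditional probabilities give factors between $p_e$ and 1, and closeness of edge marginals gives closeness of laws. For general Ising models with cycles, both statements fail. For $F_2(G)$, both have versions on every graph.

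**Theorem 1.** *Every $p\in F_2(G)$ has a representation by MTP2 edge factors such that*
$$p(x)=\prod_{e\in E}\psi_e(x_e),\qquad p_e(a)\le\psi_e(a)\le1\quad(e\in E,\ a\in\{0,1\}^e).\tag{1}$$
*In particular, $p(x)\ge\prod_e p_e(x_e)$ for every $x$.*

There is no normalizing constant in (1). For the second theorem, write $H$ for entropy in natural logarithms and $h(t)=-t\log t-(1-t)\log(1-t)$. Put $d_{\rm TV}(p,q)=\frac12\sum_x|p(x)-q(x)|$ and $\delta_e=d_{\rm TV}(p_e,q_e)$.

**Theorem 2.** *If $p\in F_2(G)$ and $q$ is any law on $\Omega$, then*
$$H(q)\le H(p)+\sum_{e\in E}\sum_a h\big((q_e(a)-p_e(a))_+\big).\tag{2}$$
*If also $q\in F_2(G)$, then*
$$\max\big\{|H(p)-H(q)|,\ d_{\rm TV}(p,q)^2\big\}\le\sum_{e\in E}\delta_e\log\frac{11}{\delta_e},\tag{3}$$
*where terms with $\delta_e=0$ are zero.*

Sections 2–4 prove these statements in a form that also covers finite ordered alphabets and factors of any arity, provided each factor is MTP2. Section 5 passes (1) to infinite-volume limits. Section 6 shows that the total variation bound in (3), as a bound valid for all graphs, is optimal up to an absolute constant.

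Geiger, Meek and Sturmfels [3] and Kahle and Sullivant [4] study when local supports determine a global support and permit finite factorization. The inequality $p\ge\prod_ep_e$ is a quantitative form of that support condition. Lauritzen, Uhler and Zwiernik [5] characterize MTP2 maximum likelihood estimates through their moments.

The closest bound on factors is the residual-flow representation in [1, Lemma 3]. Its entries are at most 1 and its normalizer lies in $[1,2^{|V|}]$, which gives $\psi_e\ge2^{-|V|}p_e$. Theorem 1 removes both the exponential loss and the normalizer. The reparameterizations of Wainwright, Jaakkola and Willsky [6] express factors through pseudomarginals of belief propagation, whereas (1) involves the true marginals.

As for stability, Daskalakis, Dikkala and Kamath [7, Lemma 2] trace a discrepancy between two Ising models to one vertex or edge. Their loss is proportional to the size of the parameters, so it is unbounded near zero cells. Daskalakis and Pan [8] obtain parameter-free bounds for Bayesian networks, using the joint marginal of each vertex and all its parents.

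Straszak and Vishnoi [9, Theorem 2.3] prove square-root stability of maximum entropy laws, up to a factor polynomial in the dimension and in the logarithm of the inverse error. They assume that the facets of the moment polytope have polynomially bounded integer coefficients. Our last example shows that no bound of their form holds for all Ising models on complete graphs. In (3), attraction replaces the assumption on the polytope, and no dimension factor appears.

The cover inequality that we use is Ruozzi's [10]. Counting configurations of a prescribed type in covers is Vontobel's approach to the Bethe entropy [11]. What we add is the partial replacement in Lemma 3, which keeps the true joint law and pays only for the cells that change. We know of no earlier statement of (1), (2) or (3).

## 2 Replacing cells in a cover

In Sections 2–4, $E$ may be any family of nonempty subsets covering a nonempty finite set $V$. Each alphabet $\Omega_i$ is a finite chain with at least two elements, $\Omega=\prod_i\Omega_i$, and $\Omega_e=\prod_{i\in e}\Omega_i$. Call a law $p$ *attractive on $E$* if
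$$p(x)=\prod_{e\in E}\chi_e(x_e),\qquad\text{each }\chi_e\text{ finite, nonnegative and MTP2}.\tag{4}$$

An *$M$-cover* has $M$ copies of each variable and $M$ copies of each factor. For each incidence $i\in e$, a bijection attaches the copies of $e$ to the copies of $i$. The weight of an assignment to all variable copies is the product of all factor copies. The partition function is the sum of these weights.

Ruozzi [10, Theorem 4.1] proves the following. If a product of nonnegative MTP2 factors in binary variables has partition function $Z$, then every $M$-cover has partition function at most $Z^M$.

The same holds for chains, as noted in [12]. Encode each variable by its threshold bits, and extend each factor by zero to nonmonotone bit strings. The monotone strings form a sublattice, so the extended factors are MTP2. Using the same bijections for all bits of a variable turns a cover into a binary cover with the same partition function. Since (4) is normalized,
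$$\text{every cover of (4) has partition function at most }1.\tag{5}$$
This includes the empty cover, $M=0$.

A family of functions $\Delta_e:\Omega_e\to\mathbb R$ is *consistent* if there are functions $\Delta_i$ and a number $d$ such that
$$\sum_{a:\,a_i=s}\Delta_e(a)=\Delta_i(s)\quad(i\in e,\ s\in\Omega_i),\qquad\sum_a\Delta_e(a)=d\quad(e\in E).$$
Write $\Delta^+$ and $\Delta^-$ for the positive and negative parts.

Suppose $\Delta$ is integer valued. A *marking* of $N$ sheets consists of sets $R_{e,a}\subseteq\{1,\dots,N\}$ of size $\Delta_e^-(a)$, disjoint for each fixed $e$. Put $R_e=\bigcup_aR_{e,a}$. An array $y=(y^1,\dots,y^N)\in\Omega^N$ *respects* the marking if $y^r_e=a$ whenever $r\in R_{e,a}$.

**Lemma 3.** *For a factorization (4), a consistent integer family $\Delta$, and any marking,*
$$\sum_{y\text{ respecting the marking}}\ \prod_{e\in E}\Big(\prod_{r\notin R_e}\chi_e(y^r_e)\prod_a\chi_e(a)^{\Delta_e^+(a)}\Big)\le1,\tag{6}$$
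*with $0^0=1$.*

*Proof.* We may assume that some array respects the marking. Call $(i,r)$ *frozen* if $r\in R_e$ for some $e\ni i$. A frozen variable has the same value in every respecting array. Let $k_i(s)$ count the frozen variables over $i$ with value $s$. For any $e\ni i$,
$$k_i(s)\ge\sum_{a:\,a_i=s}\Delta_e^-(a)\ge-\Delta_i(s).$$

We construct an $(N+d)$-cover. The copies of $i$ are the unfrozen variables $(i,r)$, together with $k_i(s)+\Delta_i(s)\ge0$ new variables labelled $s$, for each $s$. The copies of $e$ are the old factors $(e,r)$ with $r\notin R_e$, together with $\Delta_e^+(a)$ new factors labelled $a$, for each $a$. There are $N+d$ copies in both cases.

Fix $i\in e$. If $(i,r)$ is unfrozen, then $r\notin R_e$, and we attach $(e,r)$ to $(i,r)$. Every other copy of $e$ requests a value at $i$. An old factor $(e,r)$ requests the value of the frozen variable $(i,r)$, and a new factor labelled $a$ requests $a_i$. The number of requests for $s$ is
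$$k_i(s)-\sum_{a:\,a_i=s}\Delta_e^-(a)+\sum_{a:\,a_i=s}\Delta_e^+(a)=k_i(s)+\Delta_i(s).$$
Attach these factors bijectively to the new copies of $i$ labelled $s$. This defines a cover that does not depend on the array.

Given a respecting array $y$, assign each unfrozen variable its value in $y$ and each new variable its label. Distinct respecting arrays differ at an unfrozen variable, so they give distinct assignments. The weight of the assignment is the summand in (6). Now apply (5). ∎

## 3 Factors between the marginals and one

**Lemma 4.** *If $p$ is attractive on $E$, then $p=\prod_e\psi_e$ for MTP2 factors satisfying $p_e\le\psi_e\le1$.*

*Proof.* Let $S_e$ be the support of $p_e$, and let $\mathcal S=\{(e,a):a\in S_e\}$. The factors in (4) are positive on $\mathcal S$, so $\theta_e(a)=\log\chi_e(a)$ defines a vector in $\mathbb R^{\mathcal S}$. Let $\Gamma\subseteq\mathbb R^{\mathcal S}$ be the subspace of vectors of the form
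$$g_e(a)=c_e+\sum_{i\in e}u_{e,i}(a_i),\qquad\sum_ec_e=0,\qquad\sum_{e\ni i}u_{e,i}\equiv0\quad(i\in V).\tag{7}$$
Its orthogonal complement consists of the consistent families supported on $\mathcal S$. We claim that $\theta+\Gamma$ meets the compact box
$$B=\prod_{(e,a)\in\mathcal S}[\log p_e(a),\,0].$$

Suppose not. Strict separation then gives $\Delta\in\Gamma^\perp$ with
$$\langle\Delta,\theta\rangle>\max_{b\in B}\langle\Delta,b\rangle=-\sum_{(e,a)\in\mathcal S}\Delta_e^-(a)\log p_e(a).\tag{8}$$
The subspace $\Gamma^\perp$ is defined by rational equations, and both sides of (8) are continuous and positively homogeneous in $\Delta$. We may therefore take $\Delta$ integer valued.

Use $N=\sum_{e,a}\Delta_e^-(a)$ sheets, with exactly one mark on each sheet. The summand in (6) is then $\exp\langle\Delta,\theta\rangle\prod_rp(y^r)$. The sum separates over the sheets, and a sheet marked $(e,a)$ contributes $p_e(a)$. Lemma 3 gives
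$$\exp\langle\Delta,\theta\rangle\prod_{(e,a)\in\mathcal S}p_e(a)^{\Delta_e^-(a)}\le1,$$
which contradicts (8).

Choose $g\in\Gamma$ with $\theta+g\in B$, extend it to all cells by (7), and set
$$\psi_e=\chi_e\exp(g_e)\,\mathbf 1_{S_e}.$$
The required bounds hold on $S_e$, and $\psi_e=p_e=0$ elsewhere. Since $\sum_eg_e(x_e)=0$ for every $x$, the product of the $\psi_e$ is $p(x)\prod_e\mathbf 1_{S_e}(x_e)=p(x)$.

Finally, the support of $p$ is a sublattice, and so is its projection $S_e$. Also $\exp(g_e)$ is a product of one-variable functions. Hence $\psi_e$ is MTP2. ∎

*Proof of Theorem 1.* By [1, Lemma 2], every $p\in F_2(G)$ is a pointwise limit of laws $p^n\in A(G)$. Absorbing unary terms and the normalizer into edge factors shows that each $p^n$ is attractive on $E$. Lemma 4 represents $p^n$ by factors with entries in $[0,1]$. Along a subsequence all entries converge. The product identity, the bounds and the MTP2 inequalities pass to the limit. ∎

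In particular, every member of $F_2(G)$ is attractive on $E$ in the sense of (4).

## 4 Entropy and total variation from edge marginals

**Lemma 5.** *If $p$ is attractive on $E$, then (2) holds for every law $q$ on $\Omega$. If $q$ is also attractive on $E$, then*
$$\max\big\{|H(p)-H(q)|,\ d_{\rm TV}(p,q)^2\big\}\le\sum_e\delta_e\Big(1+\log\frac{|\Omega_e|}{\delta_e}\Big).\tag{9}$$

*Proof.* Take rational laws $p'$ and $q'$, with $p'$ having the same support as $p$. Choose $N$ so that $Np'$ and $Nq'$ are integer valued, and put $\Delta_e=N(p'_e-q'_e)$. This family is consistent.

Let $\mathcal T\subseteq\Omega^N$ be the set of arrays with empirical law $q'$. Since $\Delta_e^-(a)\le Nq'_e(a)$, every $y\in\mathcal T$ respects at least one marking. For any such marking, $\chi_e(a)$ occurs in the summand of (6) with exponent
$$Nq'_e(a)-\Delta_e^-(a)+\Delta_e^+(a)=Np'_e(a).$$
That summand therefore equals $\exp\big(N\sum_xp'(x)\log p(x)\big)$. Summing (6) over all markings gives
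$$|\mathcal T|\exp\Big(N\sum_xp'(x)\log p(x)\Big)\le\prod_{e,a}\binom{N}{\Delta_e^-(a)}\le\exp\Big(N\sum_{e,a}h\big((q'_e(a)-p'_e(a))_+\big)\Big).$$
Stirling's formula gives $\log|\mathcal T|=NH(q')+o(N)$. Let $N\to\infty$, and then let $p'\to p$ and $q'\to q$. This proves (2).

Now suppose both laws are attractive. If nonnegative numbers $t_a$, $a\in\Omega_e$, sum to $\delta_e$, then concavity and $h(t)\le t(1+\log(1/t))$ give
$$\sum_ah(t_a)\le\delta_e\Big(1+\log\frac{|\Omega_e|}{\delta_e}\Big).\tag{10}$$
Applying (2) in both directions, followed by (10), bounds $|H(p)-H(q)|$.

For total variation, put $m=(p+q)/2$. This law need not be attractive, but (2) permits an arbitrary second law. Pinsker's inequality and (2) yield
$$\begin{aligned}d_{\rm TV}(p,q)^2&\le \mathrm{KL}(p\|m)+\mathrm{KL}(q\|m)\\&=\big(H(m)-H(p)\big)+\big(H(m)-H(q)\big)\\&\le\sum_{e,a}h\big(\tfrac12|p_e(a)-q_e(a)|\big).\end{aligned}$$
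Another application of (10) proves (9). ∎

For binary edges $|\Omega_e|=4$, and $1+\log4<\log11$. This proves Theorem 2.

Apart from the assertion that the $\psi_e$ are MTP2, these arguments use attraction only through (5). Ruozzi also establishes the cover inequality for zero-field ferromagnetic Potts models [12, proof of Theorem 5.2]. Hence (1), (2) and (9) hold for those models as well.

## 5 Infinite-volume limits

The bounds in (1) do not involve the number of vertices, so they survive as the graph grows, even if the couplings and fields diverge.

**Corollary 6.** *Let $G$ be countable and locally finite, without isolated vertices. Let $G_n$ be finite subgraphs without isolated vertices, with each edge of $G$ in all but finitely many $G_n$. Suppose laws $p^n\in F_2(G_n)$ converge in finite-dimensional distributions to $\mu$.*

*Then there are MTP2 factors with $\mu_e\le\psi_e\le1$ such that, for every finite $\Lambda\subseteq V$ and $\mu$-almost every $x$,*
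$$\mu(x_\Lambda\mid x_{V\setminus\Lambda})=\frac{W_\Lambda(x)}{\sum_{z\in\{0,1\}^\Lambda}W_\Lambda(z,x_{V\setminus\Lambda})},\qquad W_\Lambda(x)=\prod_{e\cap\Lambda\ne\emptyset}\psi_e(x_e)>0.$$

*Proof.* Apply Theorem 1 to each $p^n$, and take a diagonal subsequence along which all factor entries converge. The limits $\psi_e$ are MTP2 and satisfy the stated bounds. Thus $W_\Lambda(x)\ge\prod_{e\cap\Lambda\ne\emptyset}\mu_e(x_e)>0$ almost surely.

Let $D$ be a finite set containing $\Lambda$ and its neighbours, and let $x,x'\in\{0,1\}^D$ agree outside $\Lambda$. Write $W^n_\Lambda$ for the corresponding product of factors of $p^n$. For large $n$,
$$p^n_D(x)\,W^n_\Lambda(x')=p^n_D(x')\,W^n_\Lambda(x).$$
Pass to the limit and sum over $x'_\Lambda$. This gives the claimed formula conditionally on $x_{D\setminus\Lambda}$. The formula does not depend on $D$, so martingale convergence as $D\uparrow V$ finishes the proof. ∎

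## 6 Sharpness and counterexamples

The lower bound in (1) is optimal within a factor of 4 on every edge of every graph. Fix $e$ and $0<t\le1/4$. Give the cells $01,10$ of $e$ mass $t$ each and the cells $00,11$ mass $1/2-t$ each, with all other coordinates independent and uniform. In any edge factorization, $\psi_e$ has the same cross ratio as $p_e$. If $\psi_e\le1$, one of its off-diagonal entries is therefore at most $t/(1/2-t)\le4t$.

The next construction treats the total variation bound.

**Proposition 7.** *There are graphs $G_n$ and, for each of the following statements, strictly positive Ising laws $p,q$ on $G_n$ for which it holds when $n$ is large. In both cases $p\in A(G_n)$, and the edge marginals agree except on one edge, where their distance $\delta$ is positive and tends to zero.*

*(a) $q\in A(G_n)$ and $d_{\rm TV}(p,q)^2\ge\frac1{60}\,\delta\log(11/\delta)$.*

*(b) Exactly one coupling of $q$ is negative, and $d_{\rm TV}(p,q)\ge\frac16\,\delta^{3/7}$.*

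*Proof.* Take two adjacent vertices $u,v$ and two further sets $L,R$ of $n$ vertices each. Join $u$ to all of $L$, $v$ to all of $R$, and all of $L$ to all of $R$. Use spins $\sigma=2x-1$, and put
$$w=\sigma_u\sigma_v,\qquad s_i=\sigma_u\sigma_i\ (i\in L),\qquad t_j=\sigma_v\sigma_j\ (j\in R).$$
Then $\sigma_i\sigma_j=ws_it_j$. Let $S=\sum_is_i$ and $T=\sum_jt_j$. For $0<K=o(n^{-3/2})$, define
$$q\propto\exp\{Jw+b(S+T)+KwST\},\qquad b=\tfrac12\log3-\tfrac12Kn,$$
with $J$ chosen so that $q(w=-1)=2K$. This is an Ising law with couplings $J$, $b$ and $K$, and $b>0$ for large $n$.

Let $\nu$ be the law of independent signs $s_i,t_j$ of mean $1/2$. Put
$$\xi=\frac{S-n/2}{\sqrt n},\qquad\zeta=\frac{T-n/2}{\sqrt n},\qquad\varepsilon=Kn.$$
Up to a common constant, the weights of $q$ relative to $\nu$, for $w=1$ and $w=-1$ respectively, are
$$\exp\{J-\tfrac14Kn^2+\varepsilon\xi\zeta\},\qquad\exp\{-J-\tfrac34Kn^2-\varepsilon\sqrt n(\xi+\zeta)-\varepsilon\xi\zeta\}.$$

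Under $\nu$, the variables $\xi,\zeta$ are independent and centred, with variance $3/4$. By Hoeffding's inequality they are sub-Gaussian uniformly in $n$. Also $\varepsilon\sqrt n\to0$. Let $q^\pm$ be the law of $(s,t)$ given $w=\pm1$. Taylor expansion gives, in $L^2(\nu)$,
$$\frac{dq^+}{d\nu}=1+\varepsilon\xi\zeta+O(\varepsilon^2),\qquad\frac{dq^-}{d\nu}=1+o(1).\tag{11}$$
Comparing the two total weights gives
$$2J=\log\frac1{2K}-\frac{Kn^2}2+o(1).\tag{12}$$

By (11), $\mathbb E_{q^+}\xi=\mathbb E_{q^+}\zeta=O(\varepsilon^2)$ and $\mathbb E_{q^+}\xi\zeta=\frac9{16}\varepsilon+O(\varepsilon^2)$. Since $\varepsilon^2/\sqrt n=o(K)$, exchangeability within $L$ and $R$ yields
$$\mathbb E_{q^+}s_i=\tfrac12+o(K),\qquad\mathbb E_{q^+}s_it_j=\tfrac14+\tfrac9{16}K+o(K).$$
Under $q^-$ the same expectations are $\frac12+o(1)$ and $\frac14+o(1)$. Mixing with weights $1-2K$ and $2K$, we obtain
$$\rho:=\mathbb E_qs_i=\mathbb E_qt_j=\tfrac12+o(K),\qquad c:=\mathbb E_q\,ws_it_j=\tfrac14-\tfrac7{16}K+o(K).$$
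Hence $\lambda:=c/\rho^2=1-\frac74K+o(K)$ lies in $(0,1)$ for large $n$.

Define $p$ by making $\sigma_u,w,s_i,t_j$ independent, with means $0,\lambda,\rho,\rho$. This is an attractive Ising law on a spanning tree, so $p\in A(G_n)$. Both laws are invariant under a global spin flip, so their edge marginals are determined by the edge correlations. By construction these agree except at $uv$. There,
$$\delta=\big|2K-\tfrac12(1-\lambda)\big|=\tfrac98K+o(K).$$

Under $q$, the law of $(s,t)$ has density $1+\varepsilon\xi\zeta+o(\varepsilon)$ in $L^1(\nu)$. Under $p$, it is within total variation distance $n|\rho-\frac12|=o(\varepsilon)$ of $\nu$. The central limit theorem and uniform integrability give $\mathbb E_\nu|\xi\zeta|\to3/(2\pi)$. Therefore, for large $n$,
$$d_{\rm TV}(p,q)\ge\Big(\frac3{4\pi}-o(1)\Big)\varepsilon\ge\frac{Kn}5.$$

For (a), take $K=n^{-2}\log n$. Then $J>0$ by (12). Moreover $d_{\rm TV}(p,q)^2\ge\frac1{25}K\log n$, while $\delta\log(11/\delta)\sim\frac94K\log n$. The claim follows because $4/225>1/60$.

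For (b), take $K=n^{-7/4}$. Then $J<0$ by (12), and $d_{\rm TV}(p,q)\ge\frac15K^{3/7}\ge\frac16\delta^{3/7}$ for large $n$. ∎

The logarithm also matters at constant distance. Take $\lceil n^2/\log^2n\rceil$ disjoint copies of the pair in (a), so that $\sum_e\delta_e=O(1/\log n)$. The affinity $\sum_x\sqrt{p(x)q(x)}$ is multiplicative over copies and lies between $1-d_{\rm TV}$ and $(1-d_{\rm TV}^2)^{1/2}$. The product laws therefore stay at distance at least $1-\exp(-1/50)$. Thus $\sum_e\delta_e\to0$ does not force two attractive laws together.

With unrestricted signs, both conclusions fail more severely. On a triangle, let three equal spin couplings tend to $-\infty$ at zero field. The laws converge to the uniform law on the six nonconstant states. Then $p(000)\to0$ while $\prod_ep_e(00)\to6^{-3}$, which rules out (1).

For total variation, let $3k$ bits encode three integers $U_1,U_2,U_3$ in $[0,2^k-1]$. Let $p$ and $q$ be uniform on the solutions of $U_1+U_2+U_3=b$, for $b=2^k-2$ and $b=2^k-1$ respectively. Each is the limit as $t\to\infty$ of the Ising laws proportional to $\exp\{-t(U_1+U_2+U_3-b)^2\}$ on the complete graph. The supports are disjoint, so $d_{\rm TV}(p,q)=1$.

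Any two bits miss one of the three integers. Adding 1 to that integer preserves the two bits and injects the support of $p$ into that of $q$. The supports have sizes $\binom{2^k}2$ and $\binom{2^k+1}2$. Hence $\delta_e\le2/(2^k+1)$ on every edge, although the laws are at distance 1.

**Disclosure.** This paper was written by an AI system. It has not been refereed, and its proofs have not been checked by computer.
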